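\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lop}{\mathcal{L}}

\begin{document}

\title[Local Minima of Entropic Quantization]{Near-Optimality and Blue Noise at Local Minima of Oversampled Entropic Quantization of Smooth Densities}
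\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy-regularized semi-discrete optimal transport is used inside Lloyd's algorithm to place $N$ points of equal mass according to a given density. The objective is not convex in the points. We prove that its local minima are nevertheless nearly global when the regularization $\eps$ is small and $n=N\eps^{d/2}$ exceeds a constant. The source is any smooth positive density on a closed $d$-manifold, and the cost belongs to a class of smooth, locally quadratic costs that includes the chordal cost on the sphere. Put $\E=n^{-4/3+\theta}+\eps^m$, with $\theta>0$ and $m$ arbitrary. Every second-order critical point is within $O(\eps\E^2)$ of the infimum over all probability measures, and its kernel-smoothed empirical measure reproduces the density, up to a normalizing factor, with uniform error $O(\E)$. The second estimate also holds for the quadratic cost and any compactly supported source in $\R^d$, locally wherever the density is smooth and positive. For real-analytic geometry and cost, the damped Lloyd iteration converges to such a point from almost every start. For the uniform measure on a sphere or torus, with $N$ at most polynomial in $1/\eps$, the limit is blue noise: its mean power at frequencies below a small multiple of $\eps^{-1/2}$ is $O(n^{-5/3+\theta})$ times that of independent samples.
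\end{abstract}
\maketitle

\section{Introduction}

Semi-discrete optimal transport compares a continuous measure $\mu$ with a finite set of weighted points. When the points are free to move, it becomes a sampling method: one minimizes the transport cost over $N$ sites of mass $1/N$ by alternating transport solves with centroid updates. This variant of Lloyd's algorithm is a standard way to generate \emph{blue noise}, that is, point sets with very little power at low frequencies \cite{deGoes,Qin}. Khamlich, Romor and Rozza \cite{KRR} developed a large-scale solver for the entropy-regularized transport problem. They place it inside a damped Lloyd loop on vascular geometries and, on the sphere, observe that random initial sites settle into well-distributed patterns. Their inner problem is convex. The outer one is not, and it is the outer problem that determines the quality of the sample.

For the unregularized problem, M\'erigot, Santambrogio and Sarrazin \cite{MSS} proved that one Lloyd step from a well-separated cloud gives squared Wasserstein error $O(N^{-1/d})$, and noted that critical points can be poor. Portales, Cazelles and Pauwels \cite{PCP} proved convergence of the iterates to a critical point under analyticity assumptions. Stagnation at suboptimal local minima is illustrated in \cite{GGZ}.

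With regularization, minimizing over \emph{all} target measures is a convex problem. It is equivalent to maximum-likelihood deconvolution \cite{RW} and to the rate--distortion problem, for which Yang, Eckstein, Nutz and Mandt \cite{YENM} analyze particle descent and obtain stationarity. Global convergence theorems for particle methods, such as \cite{CB,YWR}, let the weights vary and work in the limit of infinitely many particles. With fixed weights, Gaussian mixture likelihoods have bad local optima \cite{Jin,CSXZ}, and Mena \cite{Mena} shows that the entropic transport loss removes certain ones. We know of no published theorem that gives near-optimality of all local minima of the regularized problem for general smooth sources, or that bounds their power spectrum.

The relevant parameter is $n=N\eps^{d/2}$, which measures the number of sites under one Gibbs kernel. For small $\eps$ and $n$ above a constant, in the settings of Section~\ref{sec:form}, we prove the following.

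\begin{enumerate}
\item \textbf{Near-Optimality of All Local Minima:} For a smooth positive density on a closed manifold, every second-order critical point has excess cost $O(\eps(n^{-4/3+\theta}+\eps^m)^2)$, for any $\theta>0$ and $m$. The comparison is with arbitrary probability measures. No separation or initial distribution of the sites is assumed.
\item \textbf{Pointwise Accuracy:} The smoothed empirical density has error $O(n^{-4/3+\theta}+\eps^m)$, whereas independent sampling fluctuates at order $n^{-1/2}$. This also holds inside bounded Euclidean domains of arbitrary shape, where the density is smooth and positive.
\item \textbf{A Guarantee for Lloyd's Algorithm:} With analytic geometry and cost, these bounds apply to the limit of the damped iteration from almost every start. For uniform measures on spheres and tori, and $N$ at most polynomial in $1/\eps$, they give a quantitative blue noise property.
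\end{enumerate}

The proof starts from an observation of Rose, Gurewitz and Fox \cite{RGF}: coincident centers split when the covariance of their cluster exceeds the temperature. We show by a dimension count that nearly all sites obey this constraint, whether or not they coincide. Summed over the sites, the constraint bounds a Fisher information, and a localized form of this bound forces the dual potential to be almost flat.

Section~\ref{sec:form} formulates the problem and derives the stability conditions. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:blue} applies it to Lloyd's algorithm, and Section~\ref{sec:concl} lists what remains open. The main theorem is proved in Appendices~\ref{app:loc}--\ref{app:proof}.

\section{Mathematical Formulation of Regularized Quantization}\label{sec:form}

Write $d_g$ for the distance and $\mathrm{d}x$ for the volume measure of the ambient space $\Omega$, of dimension $d\ge1$. We work in one of two settings.
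\begin{itemize}
\item[(Man)] $\Omega$ is a closed connected smooth Riemannian manifold and $\mu=\rho\dd x$ is a probability measure with $\rho$ smooth and positive. The cost $c\in C^\infty(\Omega\times\Omega)$ is symmetric, positive off the diagonal, and satisfies $c=\frac12d_g^2+O(d_g^3)$ and $|\nabla_xc|=|\nabla_yc|$. We put $U=\Omega$.
\item[(Euc)] $\Omega=\R^d$ and $c=\frac12|x-y|^2$. The probability measure $\mu$ has compact support and has a smooth positive density $\rho$ on an open set $U$. Nothing more is assumed outside $U$.
\end{itemize}
In both cases there are constants $\lambda>0$ and $\Lambda\ge1$ with $c\ge\lambda d_g^2$ and $\|\nabla_y^2c\|\le\Lambda$. It follows that $|\nabla_yc|\le\Lambda d_g$ and $c\le\frac\Lambda2d_g^2$.

\begin{remark}[Admissible Costs]\label{rem:costs}
Setting (Man) includes the chordal cost $1-\cos d_g$ on the unit sphere and the cost $\sum_i(1-\cos(x_i-y_i))$ on the torus $(\R/2\pi\mathbb Z)^d$. Both are analytic, with $\Lambda=1$. On any closed manifold it includes $\frac12d_g^2$, smoothly flattened to a positive constant before the injectivity radius. The unmodified geodesic cost is singular at the cut locus and is not covered.
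\end{remark}

Let $\W_\eps(\mu,\nu)$ be the minimum of $\int c\dd\pi+\eps\KL(\pi\|\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$.

\begin{problem}[Regularized Equal-Mass Quantization]
For $Y=(y_1,\dots,y_N)\in\Omega^N$ put $\nu_Y=\frac1N\sum_j\delta_{y_j}$. Minimize
\begin{equation}\label{eq:F}
F(Y)=\W_\eps(\mu,\nu_Y)=\min\ \frac1N\sum_j\Big[\int c(x,y_j)\dd\kappa_j(x)+\eps\KL(\kappa_j\|\mu)\Big],
\end{equation}
where the minimum is over probability measures $\kappa_j$ with $\frac1N\sum_j\kappa_j=\mu$.
\end{problem}

By duality (see \cite[Section~2]{KRR}),
\[
-F(Y)=\min_{\psi\in\R^N}\ \eps\int\log\Big(\frac1N\sum_je^{(\psi_j-c(x,y_j))/\eps}\Big)\dd\mu-\frac1N\sum_j\psi_j.
\]
The Hessian in $\psi$ is positive definite modulo constants. By the implicit function theorem $F$ is smooth, and it is real-analytic when $\Omega$ and $c$ are. For an optimal $\psi$ define
\begin{gather*}
k(x,y)=(2\pi\eps)^{-d/2}e^{-c(x,y)/\eps},\qquad w=\sum_jw_j\delta_{y_j},\qquad w_j=e^{\psi_j/\eps}/N,\\
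p(x)=\int k(x,y)\dd w(y),\qquad Z(y)=\int\frac{k(x,y)}{p(x)}\dd\mu(x),\qquad \pi_y=\frac{k(\cdot,y)}{p\,Z(y)}\,\mu .
\end{gather*}
The minimizer in \eqref{eq:F} is $\pi_j=\pi_{y_j}$, and the mass constraints read $w_jZ(y_j)=1/N$. The fraction of the mass at $x$ sent to site $j$ is $P_x(j)=w_jk(x,y_j)/p(x)$. We write $\K$ for the integral operator with kernel $k$, acting on functions or measures.

\begin{definition}[Stable Configurations]
A configuration $Y$ is \emph{stable} if $\nabla F(Y)=0$ and $\nabla^2F(Y)\ge0$. In particular, every local minimizer is stable.
\end{definition}

\begin{lemma}[First and Second Variations]\label{lem:var}
For every $Y$,
\begin{equation}\label{eq:grad}
N\nabla_{y_j}F=\int\nabla_yc(x,y_j)\dd\pi_j=-\eps\frac{\nabla Z(y_j)}{Z(y_j)},\qquad N\nabla^2F\le\Lambda .
\end{equation}
Let $Y$ be stable and let $v_j$ be tangent vectors at $y_j$. If the signed measures $\eta_j$ have bounded densities with respect to $\mu$, total mass zero and sum zero, then
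\begin{equation}\label{eq:S1}
\sum_j\Big[\int\nabla_y^2c(v_j,v_j)\dd\pi_j+2\int\nabla_yc\cdot v_j\dd\eta_j+\eps\Big\|\frac{\mathrm d\eta_j}{\mathrm d\pi_j}\Big\|^2_{L^2(\pi_j)}\Big]\ge0 .
\end{equation}
Moreover, for every index $i$,
\begin{equation}\label{eq:S2}
\sum_j\frac{\nabla^2Z(y_j)(v_j,v_j)}{Z(y_j)}\le\Big\|\frac{\mathrm d\zeta}{\mathrm d\pi_i}\Big\|^2_{L^2(\pi_i)},\qquad \zeta=\sum_jv_j\cdot\nabla_y\pi_y\big|_{y=y_j}.
\end{equation}
\end{lemma}

\begin{proof}
Use $y_j(t)=\exp_{y_j}(tv_j)$ and $\kappa_j=\pi_j+t\eta_j$ in \eqref{eq:F}. For small $t$ this gives a smooth upper bound for $F(Y(t))$, with equality at $t=0$. The first derivatives therefore agree, and $N\nabla^2F(v,v)$ is at most the sum in \eqref{eq:S1}. This proves \eqref{eq:S1} and, with $\eta_j=0$, also \eqref{eq:grad}.

Put $\xi_j=\nabla_yc(\cdot,y_j)\cdot v_j/\eps$. Since $\nabla Z(y_j)=0$, we have $\zeta=-\sum_j\xi_j\pi_j$. The $j$th bracket in \eqref{eq:S1}, divided by $\eps$, equals
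\[
-\nabla^2Z(y_j)(v_j,v_j)/Z(y_j)+\|\xi_j+\mathrm d\eta_j/\mathrm d\pi_j\|^2_{L^2(\pi_j)}.
\]
Take $\eta_j=-\xi_j\pi_j$ for $j\ne i$ and $\eta_i=-\xi_i\pi_i-\zeta$ to obtain \eqref{eq:S2}.
\end{proof}

\section{Accuracy of Stable Configurations}\label{sec:main}

The statement uses a normalizing function $b_\eps=1+O(\sqrt\eps)$ that depends only on $\Omega$, $c$ and $\eps$. It is constructed in Appendix~\ref{app:ref}. Whenever $\K1$ is constant, $b_\eps$ is that constant. In particular $b_\eps=1$ in (Euc).

\begin{theorem}[Landscape of Regularized Quantization]\label{thm:main}
Assume \textup{(Man)} or \textup{(Euc)}. Let $S\subset U$ be compact, $\theta\in(0,1)$ and $m\ge1$. There are constants $C,n_0,\eps_0>0$, depending only on $\Omega,c,\mu,S,\theta,m$, with the following property. Suppose that $\eps\le\eps_0$ and $n=N\eps^{d/2}\ge n_0$, and put
\[
\E=n^{-4/3+\theta}+\eps^m .
\]
Then every stable configuration $Y$ satisfies
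\begin{equation}\label{eq:density}
\sup_{x\in S}\Big|\frac1N\sum_jk(x,y_j)-b_\eps(x)\rho(x)\Big|\le C\E .
\end{equation}
In setting \textup{(Man)} it also satisfies
\begin{equation}\label{eq:energy}
F(Y)-\inf_{\nu\in\mathcal P(\Omega)}\W_\eps(\mu,\nu)\le C\eps\E^2 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}, which relies on Appendices~\ref{app:loc} and~\ref{app:win}.
\end{proof}

\begin{remark}[Counting Sites]
By \eqref{eq:density}, for $x\in S$,
\[
\sum_je^{-c(x,y_j)/\eps}=(2\pi)^{d/2}n\,b_\eps(x)\rho(x)+O(n^{-1/3+\theta}+n\eps^m).
\]
If $n\to\infty$ and $N$ is at most polynomial in $1/\eps$, this weighted count is therefore correct to within a vanishing fraction of one point. For independent samples it fluctuates by order $\sqrt n$.
\end{remark}

\begin{remark}[Role of the Hypotheses]
The order $\eps^{-d/2}$ for the number of sites is necessary for a small uniform error in (Man), because $\K\nu_Y(y_1)\ge(2\pi)^{-d/2}/n$ for every $Y$. The second-order condition is also needed. For the uniform measure on the sphere, placing all sites at one point gives a critical point whose cost does not tend to zero with $\eps$.
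\end{remark}

\begin{remark}[The Mechanism in the Homogeneous Case]
For the uniform measure on the sphere or torus, with the costs of Remark~\ref{rem:costs}, we have $\Delta_xk=\Delta_yk$. Hence
\begin{equation}\label{eq:fisher}
\frac1N\sum_j\frac{\Delta Z(y_j)}{Z(y_j)}=\int\frac{\Delta p}{p}\dd\mu=\int|\nabla\log p|^2\dd\mu .
\end{equation}
When many sites are close together, their velocities can be chosen so that $\zeta$ in \eqref{eq:S2} nearly vanishes. Thus nearly all terms on the left of \eqref{eq:fisher} are almost nonpositive, and $p$ is almost constant. Lemma~\ref{lem:fisher} localizes \eqref{eq:fisher} and removes the need for symmetry. Lemma~\ref{lem:count} counts the exceptional sites, and Lemma~\ref{lem:samp} bounds their contribution.
\end{remark}

\section{Application: Blue Noise Sampling}\label{sec:blue}

Consider the damped Lloyd iteration $Y^{t+1}=\mathcal T(Y^t)$, where
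\begin{equation}\label{eq:lloyd}
\mathcal T(Y)_j=\exp_{y_j}\Big(-\tau\int\nabla_yc(x,y_j)\dd\pi_j(x)\Big),\qquad0<\tau<1/\Lambda .
\end{equation}
In (Euc) this is the update $y_j\mapsto(1-\tau)y_j+\tau\int x\dd\pi_j$ of \cite{KRR}, with one source and any $\tau\in(0,1)$. On a manifold it is their Lloyd algorithm with one gradient step toward each barycenter. The admissible damping does not depend on $N$ or $\eps$.

\begin{theorem}[Limits of the Damped Lloyd Iteration]\label{thm:lloyd}
Assume \textup{(Euc)}, or \textup{(Man)} with real-analytic manifold, metric and cost. For every $N$, $\eps>0$ and $Y^0$, the iteration \eqref{eq:lloyd} converges. For almost every $Y^0$ the limit is stable, so Theorem~\ref{thm:main} applies to it when $\eps\le\eps_0$ and $n\ge n_0$.
\end{theorem}

\begin{proof}
We follow the standard arguments of \cite{AMA,Lee}. By \eqref{eq:grad}, $\mathcal T$ is a gradient step of length $\tau N|\nabla F|$, and it decreases $F$ by at least $\frac12\tau N|\nabla F|^2$. The iterates stay in a compact set. In (Euc), the sites remain in the convex hull of $\operatorname{supp}\mu$ and the initial sites.

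Let $Y^*$ be an accumulation point, which is necessarily critical, and put $F_t=F(Y^t)-F(Y^*)\ge0$. If some $F_t$ vanishes, the sequence is eventually constant. Otherwise use the {\L}ojasiewicz inequality $|F-F(Y^*)|^{1-\alpha}\le C|\nabla F|$, valid near $Y^*$ for some $\alpha\in(0,1)$. With the concavity of $s\mapsto s^\alpha$, it bounds the length of step $t$ by $C'(F_t^\alpha-F_{t+1}^\alpha)$ whenever $Y^t$ is near $Y^*$. These bounds telescope, so $Y^t\to Y^*$.

At a critical point, $D\mathcal T=I-\tau N\nabla^2F$ is positive definite. Since $\mathcal T$ is analytic and $\Omega^N$ is connected, $D\mathcal T$ is invertible almost everywhere. Preimages of null sets under $\mathcal T$ are therefore null. At a critical point that is not stable, $D\mathcal T$ has an eigenvalue larger than one. By the center-stable manifold theorem \cite[Theorem~III.7]{Shub}, the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the critical points that are not stable. The starting points attracted to them thus lie in a countable union of iterated preimages of null sets.
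\end{proof}

On the sphere or torus, let $(\phi_i)$ be the spherical harmonics or Fourier modes, orthonormal for the uniform probability measure. Let $\omega_i$ be the degree or the length of the wave vector. The power spectrum of $Y$ is $\mathcal S_i=N|\int\phi_i\dd\nu_Y|^2$. For independent uniform points, $\mathcal S_i$ has mean one whenever $\omega_i>0$.

\begin{corollary}[Blue Noise]
Let $\mu$ be uniform on the sphere or torus, with the analytic costs of Remark~\ref{rem:costs}. There is $c_0>0$ and, for each $\theta\in(0,1)$ and $m\ge1$, there are $C,n_0,\eps_0$ such that the following holds. If $\eps\le\eps_0$ and $n_0\eps^{-d/2}\le N\le\eps^{-m}$, then every stable configuration satisfies
\[
\frac1{\#I}\sum_{i\in I}\mathcal S_i\le Cn^{-5/3+\theta},\qquad I=\{i:0<\omega_i\le c_0\eps^{-1/2}\}.
\]
In particular this holds for the limit of \eqref{eq:lloyd} from almost every start.
\end{corollary}

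\begin{proof}
Each $\phi_i$ is an eigenfunction of $\K/b_\eps$. Its eigenvalue is the mean, under the normalized kernel, of a cosine or a normalized Gegenbauer polynomial. This function is at least $1-\frac12\omega_i^2d_g^2$, on the sphere by Bernstein's inequality. The eigenvalue is therefore at least $1-C\omega_i^2\eps\ge\frac12$ for $i\in I$, if $c_0$ is small. Apply \eqref{eq:density} with $\theta/2$ and $2m$, noting that $\eps^{2m}\le n^{-2}$. Bessel's inequality gives $\sum_{i\in I}\mathcal S_i\le CNn^{-8/3+\theta}$. Finally, $\#I\ge C^{-1}\eps^{-d/2}$.
\end{proof}

For example, the choice $n=\log N$ suppresses the mean power up to frequencies of order $(N/\log N)^{1/d}$. This is within a logarithmic factor of the inverse spacing $N^{1/d}$.

\section{Conclusion}\label{sec:concl}

For smooth positive densities on closed manifolds and small $\eps$, a large multiple of $\eps^{-d/2}$ equal-mass sites makes every local minimum of the regularized cost nearly optimal. No weight updates, noise or special initialization are needed, and the accuracy of the sample persists in the interior of arbitrary bounded Euclidean domains.

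Several questions remain. We do not claim that the exponent $4/3$ is sharp, the constants are not explicit, and we give no bound on the number of iterations. The results do not cover barycenters of several measures or the cost of a boundary layer in (Euc). They also do not cover the particular sphere experiment of \cite{KRR}, which uses at most nine sites and the unmodified geodesic cost.

\appendix

\section{Localization of the Transport Plan}\label{app:loc}

From now on $Y$ is stable, $\ell=\sqrt\eps$ is small, and constants do not depend on $\eps$, $N$ or $Y$. Let $S_r$ be the closed $r$-neighborhood of $S$, and fix $r_0>0$ with $S_{2r_0}\subset U$. In (Man) we take $S=\Omega$. The potential $u=-\eps\log p$ satisfies
\begin{equation}\label{eq:u}
\nabla u(x)=\sum_jP_x(j)\nabla_xc(x,y_j),\qquad\nabla^2u\le\Lambda ,
\end{equation}
because its Hessian is the mean of $\nabla_x^2c$ minus a positive multiple of a covariance matrix.

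\begin{proposition}\label{prop:loc}
If $n$ is large enough and $\eps$ small enough, then $|\nabla u|\le C\ell$ on $S$.
\end{proposition}

We need three lemmas.

\begin{lemma}[Tails]\label{lem:tail}
There are constants $C_0\ge8$ and $C$ with the following property. Let $o\in S_{r_0}$ and $L\ge\ell$. Suppose that $|\nabla u|\le L$ on $\Omega$ in \textup{(Man)}, or on $B(o,C_0L)$ in \textup{(Euc)}. Then, for $t\ge C_0L$,
\[
\pi_o\{x:d_g(x,o)\ge t\}+P_o\{j:d_g(y_j,o)\ge t\}\le Ce^{-t/\ell}.
\]
\end{lemma}

\begin{proof}
Write $r=d_g(x,o)$ and $\beta(x)=c(x,o)-u(x)+u(o)$, so that $\pi_o$ is proportional to $e^{-\beta/\eps}\mu$. Integration over $B(o,\ell)$ gives $\int e^{-\beta/\eps}\dd\mu\ge C^{-1}\ell^de^{-L/\ell}$.

For $r\ge C_0L$ we have $\beta\ge3Lr$. In (Man) this follows from $\beta\ge\lambda r^2-Lr$. In (Euc) it holds at $r=8L$, and it extends outward because $\beta$ is convex and $\beta(o)=0$. Thus $\mathrm d\pi_o/\mathrm d\mu\le C\ell^{-d}e^{-2r/\ell}$ for $r\ge C_0L$. Since $\mu(B(o,s))\le Cs^d$ for all $s$, we have $\int e^{-r/\ell}\dd\mu\le C\ell^d$, and the bound for $\pi_o$ follows.

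For $P_o$ in (Man), use $1\le C\int_{B(y_j,\ell)}k(x,y_j)\dd x$ to get
\[
\sum_{d_g(y_j,o)\ge t}w_jk(o,y_j)\le C\ell^{-d}\int_{r\ge t-\ell}p(x)e^{-\lambda r^2/(4\eps)}\dd x .
\]
Now insert $p(x)\le p(o)e^{Lr/\eps}$. In (Euc), for the $2d$ vectors $v=\pm2\sqrt d\,Le_i$,
\[
\sum_jP_o(j)e^{v\cdot(y_j-o)/\eps}=e^{|v|^2/(2\eps)}\frac{p(o+v)}{p(o)}\le e^{CL^2/\eps}.
\]
If $|y_j-o|\ge t$, one of these vectors has $v\cdot(y_j-o)\ge2Lt$. Markov's inequality concludes the proof.
\end{proof}

For $\delta\in(0,1)$, call a site \emph{paired} if a site with another index lies within distance $\delta\ell$ of it. A ball of radius $s\ge\ell$ contains at most $C(s/(\delta\ell))^d$ unpaired sites.

\begin{lemma}[Paired Sites]\label{lem:pair}
If $y_j$ is paired, then
\[
\int|\nabla_yc(x,y_j)|\dd\pi_j\le C\ell+C\delta^{1/2}\Big(\int d_g(x,y_j)^2\dd\pi_j\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $i\ne j$ and $d_g(y_i,y_j)\le\delta\ell$. Taylor's formula and stationarity at both sites give
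\[
\KL(\pi_i\|\pi_j)+\KL(\pi_j\|\pi_i)=\frac1\eps\int\big(c(x,y_j)-c(x,y_i)\big)\dd(\pi_i-\pi_j)\le\Lambda\delta^2 .
\]
By Pinsker's inequality, $\varpi=\pi_i\wedge\pi_j$ has mass at least $1-C\delta$.

Fix a unit vector $v$ and put $\xi=\nabla_yc(\cdot,y_j)\cdot v$. Let $\bar\xi$ be the mean of $\xi$ for $\varpi$, and let $s^2=\int(\xi-\bar\xi)^2\dd\varpi$. In \eqref{eq:S1} take $v_j=v$ and $\eta_j=-\eta_i=-(\xi-\bar\xi)\varpi/(2\eps)$, with all other entries zero. This gives $\Lambda-s^2/\eps+s^2/(2\eps)\ge0$, so $s\le C\ell$. Since $\int\xi\dd\pi_j=0$, we have $|\int\xi\dd\varpi|\le\int|\xi|\dd(\pi_j-\varpi)$. Hence
\[
\int|\xi|\dd\pi_j\le s+2\int|\xi|\dd(\pi_j-\varpi)\le C\ell+C\delta^{1/2}\|\xi\|_{L^2(\pi_j)}.
\]
Sum over an orthonormal basis of vectors $v$.
\end{proof}

\begin{lemma}[Persistence of a Large Gradient]\label{lem:pers}
Suppose that $|\nabla u(x_0)|\ge s$ and $|\nabla u|\le L$ on $B(x_0,2r)$, where $r\le s/\Lambda$ and $4r$ is below the injectivity radius. Then
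\[
\int_{B(x_0,2r)}|\nabla u|\dd x\ge C^{-1}s\,(rs/L)^d.
\]
\end{lemma}

\begin{proof}
Move a distance $r$ from $x_0$ in the direction $-\nabla u(x_0)$, reaching $x_1$. By \eqref{eq:u}, $u(x_0)-u(x_1)\ge sr/2$. The values of $u$ on the balls of radius $sr/(8L)$ around $x_0$ and $x_1$ therefore differ by at least $sr/4$. Apply the $L^1$ Poincar\'e inequality on $B(x_0,2r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
\emph{Step 1: choice of a ball.} Put $A=2C_0+1$. Let $x_0$ maximize $|\nabla u(x)|-d_g(x,S)/(2A)$ on $S_{r_0}$, and put $L=2|\nabla u(x_0)|$. Then $|\nabla u|\le L$ on $S$ and on $S_{r_0}\cap B(x_0,AL)$. It suffices to bound $L$, and we may assume $L\ge\ell$.

In (Euc) we must check that $B(x_0,AL)\subset S_{r_0}$. By stationarity the sites lie in the convex hull of $\operatorname{supp}\mu$, so $|\nabla u|\le C$ on that hull. By \eqref{eq:u} and Lemma~\ref{lem:pair},
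\[
\int|\nabla u|\dd\mu\le C\big(\ell+\delta^{1/2}+\delta^{-d}n^{-1}\big).
\]
This is as small as we wish for suitable $\delta$, large $n$ and small $\eps$. Lemma~\ref{lem:pers} then gives $|\nabla u|\le r_0/(4A)$ on $S_{r_0}$. Hence $d_g(x_0,S)\le AL\le r_0/2$, as required.

In both settings, Lemma~\ref{lem:tail} now applies at every point of $B'=B(x_0,(C_0+1)L)$.

\emph{Step 2: comparison of two bounds.} Since $L$ is bounded, we may apply Lemma~\ref{lem:pers} with $s=L/2$ and $r$ a small fixed multiple of $L$. It gives
\[
\int_{B(x_0,L)}|\nabla u|\dd\mu\ge C^{-1}L^{d+1}.
\]
We bound the same integral from above using \eqref{eq:u}. By Lemma~\ref{lem:tail}, the sites outside $B'$ contribute at most $C\ell L^d$. Since $|\nabla_xc|=|\nabla_yc|$, a site in $B'$ contributes at most $N^{-1}\int|\nabla_yc|\dd\pi_j$.

For such a site, Lemma~\ref{lem:tail} gives $\int d_g(x,y_j)^2\dd\pi_j\le CL^2$. Thus $\pi_j$ puts at least half of its mass in $B(x_0,CL)$, and so $B'$ contains at most $CNL^d$ sites. At most $C(L/(\delta\ell))^d=CNL^d/(\delta^dn)$ of them are unpaired. Using Lemma~\ref{lem:pair} for the others, we obtain
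\[
L^{d+1}\le CL^d\big(\ell+\delta^{1/2}L+\delta^{-d}n^{-1}L\big).
\]
Choose $\delta$ small and then $n$ large. This yields $L\le C\ell$.
\end{proof}

\section{Estimates on an Intermediate Scale}\label{app:win}

We apply Proposition~\ref{prop:loc} to the compact set $S_{r_0}$, so that $|\nabla u|\le C\ell$ there.

\subsection{A Smooth Reference Solution}\label{app:ref}
For every $r$,
\[
\|\K\phi-\phi\|_{C^r}\le C_r\ell\|\phi\|_{C^{r+1}}.
\]
Indeed, the part of the kernel away from the diagonal is exponentially small with all derivatives. In a chart, $c(x,y)=\frac12(y-x)\cdot G(x,y)(y-x)$, where $G$ is smooth and $G(x,x)$ is the metric. After the substitution $y=x+\ell z$, the remaining integral is smooth in $(x,\ell)$ and equals $\phi(x)$ at $\ell=0$.

Consequently $\tilde\phi=\sum_{i<q}(I-\K)^i\phi$ satisfies $\K\tilde\phi=\phi+O(\ell^q)$. Letting $q=q(\eps)$ tend to infinity slowly enough, we obtain $\tilde\phi=\phi+O(\ell)$ and $\K\tilde\phi=\phi+O(\ell^\infty)$ in every $C^r$. Here $O(\ell^\infty)$ means $O(\ell^M)$ for every $M$, and $\phi$ may vary in a bounded subset of $C^\infty$.

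Define $1/b_\eps$ in this way from $\phi=1$, or put $b_\eps=\K1$ if $\K1$ is constant. Then define $\rho_*$ from $\phi=b_\eps\rho$. In (Euc), first multiply $\rho$ by a cutoff supported in $U$ and equal to one on $S_{2r_0}$. On $S_{r_0}$ put
\[
p_*=\K\rho_*=b_\eps\rho+O(\ell^\infty),\qquad h_*=\rho/p_*=1/b_\eps+O(\ell^\infty),\qquad f=\log(p/p_*).
\]
Thus $\rho/p=h_*e^{-f}$. Our aim is to prove $\ell|\nabla f|\le C\E$.

\subsection{Rescaled Windows}
Fix a center in $S_{r_0/2}$ and use normal coordinates there, divided by $\ell$. Let $R_0\le R\le\ell^{-1/2}$ and put $\gamma=1/R$, $B_s=B(0,s)$ and $\B=B_{20R}$. Below, $M$ is an arbitrary positive integer. Constants, including $R_0$, may depend on $M$ and on orders of differentiation, but not on $R$ or the center.

Multiply $k$ by $\ell^d$ and the measures $\mu$, $w$, $\nu_Y$ by $\ell^{-d}$. The functions $p$, $Z$, $p_*$, $f$ are unchanged, and now $w_jZ(y_j)=1/n$. We absorb the volume density into $\rho$, $\rho_*$ and $h_*$, so that $\mathrm dx$ is Lebesgue measure and all derivatives are coordinate derivatives. Multiplying $w$ by a constant, we also arrange $f(0)=0$.

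Call a function $b$ on $\B$ or $\B\times\B$ \emph{slow} if $|\partial^\alpha b|\le C_\alpha\gamma^{|\alpha|}$ for all $\alpha$. A \emph{symbol} is a polynomial in $z=y-x$ with slow coefficients. The functions $\rho,\rho_*,p_*,h_*$ are slow and bounded below. Since $\ell\le\gamma^2$, on $\B\times\B$ we have
\[
k=(2\pi)^{-d/2}e^{-z\cdot Gz/2},\qquad G=I+\gamma\cdot(\text{slow}).
\]
We write $g=(2\pi)^{-d/2}e^{-|z|^2/2}$.

When one variable lies in $\B$ and the other is arbitrary, derivatives in the first satisfy $|\partial^\alpha k|\le C(1+d_g/\ell)^{|\alpha|}k$. Combining this with Lemma~\ref{lem:tail} for $L=C\ell$ gives the following facts on $\B$.
\begin{itemize}
\item[(W1)] All derivatives of positive order of $\log p$, $\log Z$ and $f$ are bounded, and $C^{-1}\le pZ\le C$. Also $w(B(y,1))\le Cp(y)$, and hence $\nu_Y(B(y,1))\le C$.
\item[(W2)] In the integrals defining $p$, $Z$, $p_*$ and their derivatives at a point, the region at distance at least $R/2$ contributes $O(\gamma^\infty)$ times $p$, $Z$, $p_*$ respectively. Moreover $\int_\B k(x,y)h_*(x)\dd x=1+O(\gamma^\infty)$ for $y\in B_{10R}$, with all derivatives.
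\end{itemize}

We shall also use interpolation. If all derivatives of $\phi$, including order zero, are bounded by constants on a unit cube $Q$, then for every $l$
\begin{equation}\label{eq:interp}
\|\phi\|_{C^l(Q)}\le C\gamma^{-1/4}\|\phi\|_{L^2(Q)}+C\gamma^M .
\end{equation}
Indeed, the Gagliardo--Nirenberg inequality gives $\|\phi\|_{C^l}\le C\|\phi\|_{L^2}^{1-t}$ for arbitrarily small $t>0$, and $s^{1-t}\le\gamma^{-1/4}s+\gamma^{(1-t)/(4t)}$.

Finally, fix a slow cutoff $0\le\chi\le1$, equal to one on $B_R$ and supported in $B_{2R}$.

\begin{lemma}[Symbols as Differential Operators]\label{lem:symb}
Let $k_1,k_2\in\{k,g\}$ and let $a$ be a symbol. There is an operator $\D=\sum_\alpha a_\alpha(x)\partial_x^\alpha$, of bounded order and with slow coefficients, such that
\[
ak_1=\D k_2+O(\gamma^Me^{-|z|^2/4})\quad\text{on }\B\times\B .
\]
The $a_\alpha$ vanish at $x$ if the coefficients of $a$ vanish near $(x,x)$. If $a=b(x,y)(|z|^2-d)+\gamma a'$, with $b$ slow and $a'$ a symbol, then $\D-b(x,x)\Delta$ has coefficients $\gamma\cdot(\text{slow})$.
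\end{lemma}

\begin{proof}
We have $k_1=k_2e^{\gamma q}$, where $q$ is a symbol with $|q|\le C|z|^2$. Expanding the exponential to order $M$ reduces the claim to $k_1=k_2$.

For slow $b$, Taylor's formula gives $b(x,y)=b(x,x)+\gamma\cdot(\text{symbol})$. By induction,
\[
\partial_x^\alpha k_2=\big(\mathrm{He}_\alpha(z)+\gamma\cdot(\text{symbol})\big)k_2,
\]
where $\mathrm{He}_\alpha$ are the Hermite polynomials. These span all polynomials, so $ak_2=\D_0k_2+\gamma\tilde ak_2$ for an operator $\D_0$ with slow coefficients and a symbol $\tilde a$. Repeat with $\tilde a$, for $M$ steps in all. Each step preserves the vanishing of the coefficients near a given diagonal point. The last claim follows from $\Delta_xg=(|z|^2-d)g$.
\end{proof}

\subsection{The Local Fisher Inequality}

\begin{lemma}\label{lem:fisher}
Put $\Theta=\frac1n\sum_j\chi(y_j)\Delta Z(y_j)/Z(y_j)$. Then
\[
\int\chi\rho|\nabla f|^2\dd x\le\Theta+C\gamma^{1/2}\int_{B_{3R}}|\nabla f|^2\dd x+C\gamma^M .
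\]
\end{lemma}

\begin{proof}
\emph{Step 1: transfer of derivatives.} Let $\Lop\phi=\rho_*^{-1}\operatorname{div}(\chi\rho_*\nabla\phi)$. Since $\nabla Z(y_j)=0$, we have $\Theta=\int\Lop Z\dd w$. Moreover $\Lop_yk=ak$ with $a=\chi(y)(|z|^2-d)+\gamma\cdot(\text{symbol})$. Lemma~\ref{lem:symb} gives an operator $\D$, with coefficients supported in $\operatorname{supp}\chi$, such that
\begin{equation}\label{eq:intertw}
\Lop_yk=\D_xk+O(\gamma^Me^{-|z|^2/4}).
\end{equation}
Integrate over $\B\times\B$ against $p(x)^{-1}\dd\mu(x)\dd w(y)$. By (W1), $w(B(y,1))\le Cp(x)e^{C|z|}$, so the remainder contributes $O(R^d\gamma^M)$. Together with (W2), this yields
\begin{equation}\label{eq:theta}
\Theta=\int\frac\rho p\,\D p\dd x+O(R^d\gamma^M)=\int e^{-f}\widetilde\D e^f\dd x+O(R^d\gamma^M),
\end{equation}
where $\widetilde\D\phi=h_*\D(p_*\phi)$. The operator $\widetilde\D-\chi\rho\Delta$ has coefficients $\gamma\cdot(\text{slow})$, supported in $B_{2R}$.

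\emph{Step 2: two cancellations.} We claim that $\widetilde\D1$ and $\widetilde\D^*1$ are $O(\gamma^M)$, where the star denotes the formal adjoint. For the first, integrate \eqref{eq:intertw} against $\rho_*(y)\dd y$ and use $\int(\Lop\phi)\rho_*\dd y=0$.

For the second, write $\widetilde\D^*1=p_*e$ with $e=\D^*h_*$. This is a slow function supported in $B_{2R}$. Integrating \eqref{eq:intertw} against $h_*(x)\dd x$ and using (W2), we find $\int k(x,y)e(x)\dd x=O(\gamma^M)$ for $y\in B_{2R}$. The same integral equals $e(y)+O(\gamma\|e\|_\infty+\|\nabla e\|_\infty)$. Applying \eqref{eq:interp} to $x\mapsto e(Rx)$ gives $\|\nabla e\|_\infty\le C\gamma^{3/4}\|e\|_\infty+C\gamma^M$. For $R_0$ large, it follows that $\|e\|_\infty\le C\gamma^M$.

\emph{Step 3: the quadratic part.} For $|\alpha|\ge1$ write $e^{-f}\partial^\alpha e^f=\partial^\alpha f+Q_\alpha$. Each $Q_\alpha$ is a polynomial in the derivatives of $f$ with no constant or linear term. The corresponding term for $\Delta$ is $|\nabla f|^2$. If $l$ is the order of $\widetilde\D$, then (W1) gives
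\[
\int e^{-f}\widetilde\D e^f=\int\big[(1-f)\widetilde\D1+f\,\widetilde\D^*1\big]+\int\chi\rho|\nabla f|^2+O\Big(\gamma\sum_{1\le|\alpha|\le l}\int_{B_{2R}}|\partial^\alpha f|^2\Big).
\]
Since $|f|\le CR$, the first term is $O(R^{d+1}\gamma^M)$. For the last term, apply \eqref{eq:interp} to $\nabla f$ on the unit cubes of a grid that meet $B_{2R}$. It is at most $C\gamma^{1/2}\int_{B_{3R}}|\nabla f|^2+CR^d\gamma^M$. Insert this into \eqref{eq:theta} and replace $M$ by $M+d+1$.
\end{proof}

\subsection{The Number of Exceptional Sites}

\begin{lemma}\label{lem:count}
All but at most $CR^{2d}$ of the sites in $B_{2R}$, counted with multiplicity, satisfy $\nabla^2Z(y_j)\le C\gamma^MZ(y_j)I$.
\end{lemma}

\begin{proof}
Let $q$ exceed by one the dimension of the space of polynomials of degree at most $M$. Suppose that a cube of side $\gamma$ meeting $B_{2R}$ contains sites $y_1,\dots,y_q$, with unit vectors $e_j$ such that $\nabla^2Z(y_j)(e_j,e_j)\ge tZ(y_j)$. Choose scalars $a_j$ with $\sum_ja_j^2=1$ such that
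\[
\sum_ja_j\,e_j\cdot\nabla\phi(y_j)=0\quad\text{for every polynomial $\phi$ of degree at most }M .
\]
Take $v_j=a_je_j$ for $j\le q$ and $v_j=0$ otherwise.

Fix $x$ and put $r=d_g(x,y_1)/\ell$. On the cube, the function
\[
y\longmapsto\frac{\mathrm d\pi_y}{\mathrm d\pi_1}(x)=\frac{k(x,y)Z(y_1)}{k(x,y_1)Z(y)}
\]
has derivatives of order $M+1$ bounded by $C(1+r)^{M+1}e^{C\gamma r}\le Ce^{r/4}$. Subtracting its Taylor polynomial of degree $M$ gives $|\mathrm d\zeta/\mathrm d\pi_1|\le C\gamma^Me^{r/4}$. By Lemma~\ref{lem:tail} and \eqref{eq:S2}, $t\le C\gamma^{2M}$.

Each such cube therefore contains fewer than $q$ sites that violate the claimed bound. Finally, $CR^{2d}$ cubes cover $B_{2R}$.
\end{proof}

\subsection{The Contribution of an Exceptional Site}
The Hessian of $Z$ is smaller than $\nabla f$, because $\nabla Z$ is very smooth and vanishes at the sites. To prove this we use an approximate form of the principle behind hyperinterpolation \cite{Sloan}: a quadrature rule exact up to some frequency reconstructs functions of half that frequency.

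\begin{lemma}\label{lem:samp}
We have $|\nabla^2Z(0)|\le CR^{d+4}\big(\sup_\B|\nabla f|+\gamma^M\big)^{5/4}Z(0)$.
\end{lemma}

\begin{proof}
Put $\delta=R^2(\sup_\B|\nabla f|+\gamma^M)$. Since $Z(0)$ is comparable to one, it suffices to show $|\nabla^2Z(0)|\le CR^{d+1}\delta^{5/4}$. By (W1) we may assume $\delta\le e^{-8}$. Write $\delta=e^{-\omega^2/2}$. Then $\omega\ge4$ and $\omega^2\le2M\log R$, so $\omega^{d+1}e^\omega\le CR$. By \eqref{eq:interp} and $f(0)=0$, the functions $e^{\pm f}-1$ are $O(\delta)$ in every $C^l(B_{10R})$.

\emph{Step 1: the sites form a quadrature rule.} Let $\sigma=\chi\,(\rho_*^{-1}w-\mathrm dy)$. Its total variation on unit balls is bounded. Apply Lemma~\ref{lem:symb} with $a=\chi(y)/\rho_*(y)$, $k_1=g$ and $k_2=k$. On $\B$ it gives
\[
g*\sigma=\D(p-p_*)+O(\gamma^M)=O(\delta).
\]
Outside $\B$, $g*\sigma=O(\gamma^\infty)$. The function $g*\sigma$ is entire and satisfies $|g*\sigma(x+i\xi)|\le Ce^{|\xi|^2/2}$. The three-lines theorem, between the heights $0$ and $\omega$ in the direction of $\xi$, improves this to $Ce^{-\omega^2/2+\omega|\xi|}$ for $|\xi|\le\omega$. Hence, for $|\xi|\le\omega/2$,
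\begin{equation}\label{eq:mod}
|g*(e^{i\xi\cdot y}\sigma)(x)|=e^{-|\xi|^2/2}|g*\sigma(x+i\xi)|\le Ce^{-(\omega-|\xi|)^2/2}\le C\delta^{1/4}.
\end{equation}

\emph{Step 2: $Z$ is almost a Gaussian convolution.} Put $H(x)=\chi(x/4)h_*(x)(e^{-f(x)}-1)$. By (W2), $Z(y)=1+\int k(x,y)H(x)\dd x+O(\gamma^\infty)$ on $B_{3R}$. Apply Lemma~\ref{lem:symb} with $a=1$, $k_1=k$, $k_2=g$ and exponent $2M+1$, and put $\Phi=\D^*H$ for the resulting operator. Then
\[
Z=1+g*\Phi+O(\gamma^{2M+1})\quad\text{on }B_{3R}.
\]
The function $\Phi$ is supported in $B_{8R}$ and is $O(\delta)$ in every $C^l$. By \eqref{eq:interp} the remainder is $O(\gamma^{2M})$ in $C^2(B_{2R})$.

Fix coordinate directions $i,l$ and put $V=g*\partial_i\Phi$. By stationarity, $V=O(\gamma^{2M})$ at all sites in $B_{2R}$. Since $\gamma^{2M}\le\delta^{5/4}$, it remains to bound $\partial_lV(0)$.

\emph{Step 3: reconstruction from the sites.} Choose a smooth radial function $0\le\hat\phi\le1$ with uniformly bounded derivatives, equal to one for $|\xi|\le\omega/2-1$ and to zero for $|\xi|\ge\omega/2$. Let $\phi(y)=(2\pi)^{-d}\int\hat\phi(\xi)e^{i\xi\cdot y}\dd\xi$. Fourier inversion and \eqref{eq:mod} give, for every $s$,
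\[
\|g-g*\phi\|_\infty\le CR\delta^{1/4},\qquad\|g*(\partial_l\phi\,\sigma)\|_\infty\le CR\delta^{1/4},\qquad|\partial_l\phi(y)|\le C_sR(1+|y|)^{-s}.
\]
Using $\mathrm dy=(1-\chi)\dd y+\chi\rho_*^{-1}\dd w-\mathrm d\sigma$, we obtain
\begin{align*}
\partial_lV(0)&=\int\partial_l\partial_i\Phi\,(g-g*\phi)\dd x-\int V\partial_l\phi\dd y,\\
\int V\partial_l\phi\dd y&=\int V\partial_l\phi\,(1-\chi)\dd y+\int V\partial_l\phi\,\frac\chi{\rho_*}\dd w-\int\partial_i\Phi\;g*(\partial_l\phi\,\sigma)\dd x .
\end{align*}
The two integrals that display $\Phi$ are $O(R^{d+1}\delta^{5/4})$. The integral containing $1-\chi$ is $O(\gamma^\infty)$, and the integral against $w$ is $O(R\gamma^{2M})$.
\end{proof}

\section{Proof of the Landscape Theorem}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: flatness of the potential.} Let $R_0\le R\le\ell^{-1/3}$ and $\gamma=1/R$. Fix $o\in S_{r_0/3}$. In the original units, let $A$ be the supremum of $\ell|\nabla f|$ on $B(o,\sqrt\ell)$.

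Consider the windows centered at $o$ with parameters $3^iR$, for $0\le i\le2M+2d$. For small $\eps$ they lie in $B(o,\sqrt\ell)$, as do the windows of the same sizes centered at their sites. Apply Lemma~\ref{lem:samp} at each exceptional site of Lemma~\ref{lem:count}. At a site $\nabla Z=0$, so the Hessian of $Z$ does not depend on the chart. The remaining sites number at most $CnR^d$, by (W1). Since $M$ is arbitrary in both lemmas, each window satisfies
\[
\Theta\le CR^{3d+4}A^{5/4}/n+C\gamma^M .
\]
For the rescaled integrals $I_i=\int_{B_{3^iR}}|\nabla f|^2$, Lemma~\ref{lem:fisher} gives
\[
I_i\le C\gamma^{1/2}I_{i+1}+CR^{3d+4}A^{5/4}/n+C\gamma^M .
\]
Iterating $2M+2d$ times and using $I_i\le CR^d$, we get $I_0\le CR^{3d+4}A^{5/4}/n+C\gamma^M$. Now apply \eqref{eq:interp} and then Young's inequality. After renaming $M$, in the original units,
\[
\ell|\nabla f(o)|\le C(R^{3d+5}/n)^{1/2}A^{5/8}+C\gamma^M\le\gamma A+CR^{4d+9}n^{-4/3}+C\gamma^M .
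\]
Iterate this $M$ times over the sets $S_{r_0/4+i\sqrt\ell}$. Since $\ell|\nabla f|\le C$ on $S_{r_0}$, we obtain
\[
\sup_{S_{r_0/4}}\ell|\nabla f|\le C\big(R^{4d+9}n^{-4/3}+R^{-M}\big).
\]
Choose $M\ge\max\{2(4d+9)/\theta,\,6m\}$ and $R=\min\{n^{\theta/(4d+9)},\ell^{-1/3}\}$. Then $R\ge R_0$ for $n_0$ large and $\eps_0$ small, and
\begin{equation}\label{eq:flat}
\sup_{S_{r_0/4}}\ell|\nabla f|\le C\E .
\end{equation}
Increasing $n_0$ and decreasing $\eps_0$ again, we may assume that the right side is at most $\frac14$.

\emph{Step 2: the density.} If $x$ and $y$ are joined by a minimizing geodesic in $S_{r_0/4}$, then \eqref{eq:flat} gives
\begin{equation}\label{eq:ratio}
|e^{f(x)-f(y)}-1|\le C\E\,e^{d_g(x,y)/(2\ell)}.
\end{equation}
By Lemma~\ref{lem:tail}, for $y\in S_{r_0/8}$,
\[
Z(y)e^{f(y)}=\int_{B(y,r_0/8)}k(x,y)h_*(x)e^{f(y)-f(x)}\dd x+O(\ell^\infty)=1+O(\E).
\]
Let $x\in S$. The sites farther than $r_0/8$ from $x$ contribute $O(\ell^\infty)$ both to $\K\nu_Y(x)$ and to the mass of $P_x$. Summing over the other sites and using $w_jZ(y_j)=1/N$, we find
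\[
\K\nu_Y(x)=p_*(x)\sum_jP_x(j)\,e^{f(x)}Z(y_j)+O(\ell^\infty)=p_*(x)+O(\E),
\]
by \eqref{eq:ratio} and Lemma~\ref{lem:tail}. Since $p_*=b_\eps\rho+O(\ell^\infty)$, this is \eqref{eq:density}.

\emph{Step 3: the cost.} In (Man) put $Z_*=\K h_*=1+O(\ell^\infty)$ and $\pi_y^*=k(\cdot,y)h_*\dd x/Z_*(y)$. Let $\kappa=\kappa_y(\mathrm dx)\,\nu(\mathrm dy)$ couple $\mu$ with any probability measure $\nu$. Direct substitution gives
\[
\frac1\eps\int c\dd\kappa+\KL(\kappa\|\mu\otimes\nu)=\int\big[\KL(\kappa_y\|\pi_y^*)-\log Z_*(y)\big]\dd\nu-\int\log p_*\dd\mu-\frac d2\log(2\pi\eps).
\]
The last two terms do not depend on $\kappa$ or $\nu$, and relative entropy is nonnegative. Therefore
\[
F(Y)-\inf_\nu\W_\eps(\mu,\nu)\le\eps\max_j\KL(\pi_j\|\pi_{y_j}^*)+O(\ell^\infty).
\]
The density of $\pi_j$ with respect to $\pi^*_{y_j}$ is proportional to $e^{f(y_j)-f}$. By \eqref{eq:ratio} and the Gaussian decay of $k$, this function is within $C\E$ of $1$ in $L^2(\pi^*_{y_j})$, and its mean is bounded below. Relative entropy is at most the chi-square divergence, so $\KL(\pi_j\|\pi^*_{y_j})\le C\E^2$. This proves \eqref{eq:energy}.
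\end{proof}

\end{document}
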